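# Efficient differentially private prediction in sub-Gaussian linear regression of any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalised predictions are learned from other people's data, often with more features than patients. Releasing a differentially private model is expensive in this regime, so the usual advice is to discard most features first. Here we show that the predictions themselves can be much cheaper. We consider well-specified linear regression with bounded coefficient norm, well-conditioned sub-Gaussian covariates, and known smooth, log-concave, sub-Gaussian noise. For every prior, an $\epsilon$-differentially private mechanism predicts for $k$ new random individuals with risk at most $(1+\gamma)R+\gamma$, where $R$ is the non-private Bayes risk from $n$ records. It needs only $\tilde O(k/(\gamma^5\epsilon^2))$ additional records, whatever the dimension or the prior. For a known covariate distribution, every non-private learner can be matched in the same way, at all parameter values simultaneously. The order $k/\epsilon^2$ is necessary. In particular, for fixed $\epsilon$, any $o(n)$ predictions can be made at no first-order cost, and a constant fraction of $n$ in general cannot. A qualitative version, for fixed $k$, covers bounded Lipschitz regression functions of Gaussian covariates. The results are information-theoretic: the mechanisms are not computationally efficient.

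## 1 Introduction

Honkela et al. [15] studied private prediction of drug sensitivity from gene expression. They asked that a private method approach its non-private Bayesian counterpart as data accumulate, and that it also work at realistic sample sizes. They proved the first property for linear regression in fixed dimension. To obtain the second in experiments, they kept about ten of more than 17,000 genes.

Some such loss is unavoidable if the whole model is published [2, 3]. A patient, however, needs only a prediction. We ask how many additional records make private predictions as accurate as the best non-private ones, when the dimension is unrestricted and the prior may express sparsity, low rank or any other structure. Generic methods for private prediction multiply the sample size by at least $1/\epsilon$, and in the worst case this is necessary [10]. We show that in sub-Gaussian linear regression the cost is additive, and determine its dependence on $k$ and $\epsilon$ up to logarithmic factors.

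## 2 Efficient differentially private prediction

Given an unknown function $f^*$ in a class $\mathcal F$, the data set $\mathcal D$ consists of $N$ independent records $(x_i,y_i)$, with $x_i\sim P$ and $\mathbb E[y_i\mid x_i]=f^*(x_i)$. The test covariates $\tilde X=(\tilde x_1,\dots,\tilde x_k)$ are further independent draws from $P$. A mechanism $\mathcal M$ maps $(\mathcal D,\tilde X)$ to a vector $\hat y\in\mathbb R^k$.

The mechanism is *$\epsilon$-differentially private* [11] if, for every $\tilde X$, replacing one record of any data set changes the probability of any output event by a factor of at most $e^\epsilon$. The guarantee covers all $k$ predictions jointly and does not depend on the model being correct.

Write $|a|_k^2=k^{-1}\sum_ja_j^2$, and let $\|\cdot\|_P$ be the norm of $L^2(P)$. The risk is
$$r(\mathcal M,f^*)=\mathbb E\,|\hat y-f^*(\tilde X)|_k^2 .$$
A *learner* $\mathcal A$ is any non-private rule that predicts at one test point from $n$ records. Its risk $r(\mathcal A,f^*)$ is defined in the same way. For a prior $\pi$, let $R_n(\pi)$ be the smallest average risk of a learner, which is attained by the posterior mean. We call $m=N-n$ the *overhead*.

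In the **linear model**, $f^*(x)=\langle x,\beta\rangle$ with $\beta\in\mathbb R^d$ and $|\beta|\le B$. The covariates satisfy
$$\mathbb E\,xx^T\succeq I,\qquad \mathbb E\,e^{\langle x,a\rangle}\le e^{\kappa^2|a|^2/2}\quad\text{for all }a\in\mathbb R^d. \tag{1}$$
The responses are $y=f^*(x)+\eta$ with *regular noise*. This means that $\eta$ is independent of $x$, centred and sub-Gaussian, and has a known density $e^{-\varphi}$, where $\varphi$ is convex and $\varphi'$ is Lipschitz. Gaussian noise is an example.

Our construction has three parts. First, we use the additional records to make the posterior mean stable under every deletion of a small set of records, at a cost of a factor $1+O(\gamma)$ in risk. Second, we use the fact that a random test point is nearly orthogonal to all the directions in which these deletions move the estimate. Third, we release the predictions through a mechanism whose error is governed by deletions alone.

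## 3 Results

**Theorem 1.** *In the linear model there is a constant $C$, depending only on $B$, $\kappa$ and the noise distribution, with the following property. Let $\epsilon,\gamma\in(0,1]$, $N=n+m$ and $L=\log(e+N/k)$. Suppose that*
$$m\ \ge\ \frac{C\,kL^4}{\gamma^5\epsilon^2},\qquad\text{and put}\qquad \tau=\frac{C\,k^2L^6}{\gamma^5\epsilon^3m^2}\ \le\ \gamma . \tag{2}$$

*(a) For every prior $\pi$ on $\{|\beta|\le B\}$ there is an $\epsilon$-differentially private mechanism on $N$ records such that, for every $P$ satisfying (1),*
$$\int r(\mathcal M,\beta)\,d\pi(\beta)\le(1+\gamma)R_n(\pi)+\tau .$$

*(b) For every $P$ satisfying (1) and every learner $\mathcal A$ on $n$ records, there is an $\epsilon$-differentially private mechanism on $N$ records such that*
$$r(\mathcal M,\beta)\le(1+\gamma)\,r(\mathcal A,\beta)+\tau\qquad\text{for all }|\beta|\le B .$$

The dimension does not appear, even in a logarithm. For one prediction, fixed $\epsilon$ and $\gamma$, and $m$ proportional to $n$, the remainder $\tau$ is $\tilde O(1/n^2)$. This is the square of the rate $1/n$ that Honkela et al. obtained in fixed dimension.

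**Corollary 1.** *In the setting of Theorem 1(b), fix $B$, $\kappa$, the noise distribution and $\epsilon$, and let $k=o(n)$. With overhead $m=o(n)$ one can achieve*
$$r(\mathcal M,\beta)\le(1+o(1))\,r(\mathcal A,\beta)+o(k/n),$$
*uniformly in the dimension, $P$, $\mathcal A$ and $\beta$.*

Thus a non-private risk bound of order at least $k/n$ carries over with its leading constant, using $n+o(n)$ records. Because the comparison holds at each $\beta$, adaptation to unknown structure carries over too. This applies, for example, to the lasso with $d\gg n$ and to Bayes estimators with $d$ proportional to $n$.

The next theorem shows that these thresholds cannot be improved.

**Theorem 2.** *Let $x\sim N(0,I_d)$, $\eta\sim N(0,1)$ and $B=1$. Let $\epsilon\in(0,1]$, $1\le k\le d$ and $0\le m\le d$. There are a prior $\pi$ and an $n\in[102d,103d]$ such that every $\epsilon$-differentially private mechanism on $n+m$ records has*
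$$\int r(\mathcal M,\beta)\,d\pi(\beta)\ \ge\ R_n(\pi)+c\min\Big\{1,\frac{k}{d\epsilon^2}\Big\}-\frac md ,$$
*where $c>0$ is an absolute constant.*

Taking $d=\lceil k/\epsilon^2\rceil$ shows that an overhead of order $k/\epsilon^2$ is necessary in Theorem 1 once $\gamma$ is a small constant. Taking $k$ proportional to $d$ and $m=o(d)$ shows that the condition $k=o(n)$ in Corollary 1 is sharp. We do not claim that the powers of $\gamma$ and $L$, or the remainder $\tau$, are optimal.

Linearity is not essential for a qualitative result. What matters is that two functions that are close in mean square rarely differ by a constant.

**Theorem 3.** *For each $n$, let $\mathcal F_n$ be a convex class of functions bounded by $B$ and totally bounded in $L^2(P_n)$, with $P_n$ known. Let the responses either have a fixed regular noise distribution, or be binary with all functions taking values in a fixed compact subinterval of $(0,1)$. Suppose that for all $a,K>0$,*
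$$n\,\sup\big\{P_n(|f-g|>a):\ f,g\in\mathcal F_n,\ \|f-g\|_{P_n}^2\le K/n\big\}\longrightarrow0 . \tag{3}$$
*Fix $k$ and $\epsilon\in(0,1]$. For any learners $\mathcal A_n$ on $n$ records, there are $\epsilon$-differentially private mechanisms $\mathcal M_n$ on $n+o(n)$ records with*
$$r(\mathcal M_n,f)\le r(\mathcal A_n,f)+o(1)\qquad\text{uniformly in }f\in\mathcal F_n .$$

Markov's inequality always bounds the expression in (3) by $K/a^2$, so (3) asks only for an improvement on it. The condition holds for the class of all bounded 1-Lipschitz functions of standard Gaussian covariates, in any dimension. It also holds if the $L^q$ norms of the differences $f-g$ are at most a constant times their $L^2$ norms, for some $q>2$. It cannot be dropped (Section D.2).

The mechanisms examine exponentially many subsets of the data, and those that match a given learner come from a minimax argument. Whether the same overhead can be reached in polynomial time, for tractable priors, remains open.

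## 4 Methods

### 4.1 Regression models

We treat the two settings together. In the linear model, $\pi$ is any prior on the ball and $\|\langle\cdot,\theta\rangle\|=|\theta|$. In the setting of Theorem 3, $\pi$ has finite support and $\|\cdot\|=\|\cdot\|_P$. In both cases $\|\cdot\|$ is a Hilbert norm known to the mechanism, and $\|h\|\le\|h\|_P$.

Constants $C$ may change from line to line. They depend only on $B$, $\kappa$ and the response model. For $h=f-g$ with $f,g\in\mathcal F$, for $\eta=y-f^*(x)$, and for integers $p\ge2$, we have
$$\mathbb E|h(x)|^p\le C^p\sqrt{p!}\,\|h\|_P^2,\qquad \mathbb E\big[|\eta|^p\mid x\big]\le C^p\sqrt{p!}. \tag{4}$$
Let $\ell(y,u)$ be the negative log-likelihood of $y$ when its mean is $u$. It is convex in $u$ with Lipschitz derivative.

### 4.2 The stabilised posterior

Split the indices into training records $I_1$ and additional records $I_2$. Let $\gamma\le1/4$. For a small constant $c_0>0$, fixed in Lemma 2, put
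$$w=c_0\gamma,\qquad \Lambda=\gamma wm/4 .$$
For a probability measure $Q$ on the support of $\pi$, write $f_Q=\mathbb E_Qf$ and $\operatorname{Var}Q=\mathbb E_Q\|f-f_Q\|^2$. Define
$$\ell_i(Q)=\begin{cases}\mathbb E_Q\,\ell(y_i,f(x_i)),& i\in I_1,\\[2pt] w\big[(1-\gamma)(y_i-f_Q(x_i))^2+\gamma\,\mathbb E_Q(y_i-f(x_i))^2\big],& i\in I_2.\end{cases}$$
For a set $U$ of indices, let $Q_U$ minimise
$$J_U(Q)=\mathrm{KL}(Q\|\pi)+\sum_{i\in U}\ell_i(Q)-\Lambda\operatorname{Var}Q, \tag{5}$$
and write $f_U=f_{Q_U}$.

Without the additional records and the last term, $Q_U$ would be the ordinary posterior. The last term makes the objective strongly convex in the mean $f_Q$. The additional records prevent that term from inflating the variance by much. Their loss is that of Q-aggregation [8, 17], which we use here to obtain stability.

### 4.3 Private release

Let $M<N$. Suppose we have statistics $T_S\in[-Y,Y]^k$, indexed by the sets $S$ of at most $M$ indices, where $T_S$ does not depend on the records in $S$. In the linear model, $T_S$ will be $f_{[N]\setminus S}(\tilde X)$ projected onto this cube.

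Fix $0<\rho\le Y$. Choose a grid of at most $(3Y/\rho)^k$ points in the cube that approximates every point of the cube within $\rho$ in $|\cdot|_k$. Let $\rho_j=2^j\rho$ for $0\le j\le j^*$, where $j^*$ is the first index with $\rho_{j^*}\ge2Y$. For a grid point $z$, define
$$a(z,j)=\min\big\{|S|:\ |T_{S'}-z|_k\le\rho_j\ \text{ for all }S'\supseteq S\text{ with }|S'|\le M\big\}.$$
The condition is vacuous for $|S|=M+1$, so $a(z,j)\le M+1$. Put $a_j=\min_za(z,j)$ and $a_{-1}=M+1$. Draw $(z,j)$ with probability proportional to $e^{-\epsilon\,q(z,j)/2}$, where
$$q(z,j)=\max\{a(z,j),\ M-a_{j-1}\},$$
and output $\hat y=z$.

### 4.4 Earlier methods

Smith [20] obtained first-order efficiency for asymptotically normal estimators in low dimension. The closest result to Theorem 1(a) is that of Chen, Ding, Majid and McKelvie [5]. They attain $1+o(1)$ times the Bayes risk in regression with an isotropic Gaussian prior and design, from at least of order $d/\epsilon$ records. They release the whole coefficient vector and also give polynomial-time algorithms. We release less, but allow every prior and every dimension.

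Private prediction was formalised by Dwork and Feldman [10]; see also [1, 7]. The general reductions use subsample-and-aggregate [19] and have multiplicative overhead. The dimension-free bounds of [10] for convex regression need a bounded Lipschitz constant in the parameter, whereas (1) forces $\mathbb E|x|^2\ge d$.

Section 4.3 is a variant of the mechanisms based on deletions in [6, 12, 16, 18]. Those of Linder et al. [18] and Steinke and Steinke [22] can have additive overhead. They need the estimator to be accurate on many subsets simultaneously, which a bound on its risk does not provide. Our main contribution is to supply this stability, for every prior, with almost no loss in risk.

We also use the PAC-Bayesian change of measure [4]. The proof of Theorem 3 uses bagging, whose stabilising effect is studied in [21]. The proof of Theorem 2 adapts the score attack [3] and the van Trees identity [13].

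# Supplementary Information

## A Theoretical background

We use two standard facts. The first is the change of measure inequality
$$\mathbb E_Qg\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^g. \tag{6}$$
The second is that $\mathbb Ee^{\lambda Z}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda$ implies
$$\mathbb Ee^{Z^2/(4\sigma^2)}\le\sqrt2 . \tag{7}$$
Unless stated otherwise, expectations include $f^*\sim\pi$. We write
$$b(Q)=\|f_Q-f^*\|_P^2,\qquad s(Q)=\mathbb E_Q\|f-f^*\|_P^2,$$
and note that $b(Q)\le s(Q)$ and $\operatorname{Var}Q\le s(Q)$.

### A.1 Strong convexity

**Lemma 1.** *The minimiser $Q_U$ exists and is unique, and for every $Q$,*
$$J_U(Q)-J_U(Q_U)\ge\mathrm{KL}(Q\|Q_U)+\Lambda\|f_Q-f_U\|^2 .$$

*Proof.* The support of $\pi$ is compact and $J_U$ is weakly lower semicontinuous, so a minimiser exists. Since $-\operatorname{Var}Q=\|f_Q\|^2-\mathbb E_Q\|f\|^2$, expanding the quadratic terms around $f_U$ gives
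$$J_U(Q)=K(Q)+H(f_Q-f_U),\qquad K(Q)=\mathrm{KL}(Q\|\pi)+\mathbb E_Qg .$$
Here $g$ is bounded and continuous, and $H$ is a quadratic form with $H\ge\Lambda\|\cdot\|^2$.

By minimality at $Q_U$ and convexity of $K$, applied to $(1-\lambda)Q_U+\lambda Q$,
$$0\le\lambda\,(K(Q)-K(Q_U))+\lambda^2H(f_Q-f_U).$$
Letting $\lambda\downarrow0$ shows that $Q_U$ minimises $K$. Hence $dQ_U\propto e^{-g}d\pi$, and $K(Q)-K(Q_U)=\mathrm{KL}(Q\|Q_U)$. ∎

The lemma also shows that $f_U$ depends continuously on the records (for a finite prior, on the $y_i$ and the values $f(x_i)$). All quantities below are therefore measurable.

We next record the effect of a deletion. Put $\xi_i=-\partial_u\ell(y_i,f^*(x_i))$ for $i\in I_1$ and $\xi_i=2w\eta_i$ for $i\in I_2$. Then $\mathbb Ee^{\xi_i^2/C}\le2$. Up to a term not depending on $Q$, Taylor's formula gives
$$\ell_i(Q)=q_i(Q)-\xi_i\,(f_Q-f^*)(x_i),\qquad 0\le q_i(Q)\le C\,\mathbb E_Q(f-f^*)(x_i)^2 .$$
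For $S\subseteq U$, let $Q'=Q_{U\setminus S}$, $h=f_U-f_{U\setminus S}$ and $G=J_U(Q')-J_U(Q_U)$. Since $J_U=J_{U\setminus S}+\sum_{i\in S}\ell_i$, applying Lemma 1 to both $U$ and $U\setminus S$ yields
$$\Lambda\|h\|^2\le G\le\sum_{i\in S}q_i(Q')+\sum_{i\in S}\xi_ih(x_i)-\mathrm{KL}(Q_U\|Q')-\Lambda\|h\|^2. \tag{8}$$

### A.2 Accuracy of the stabilised posterior

**Lemma 2.** *Let $c_0$ be small enough, and let the fixed set $U$ contain at least $n$ training records and at least $m$ additional records. There is a random variable $W\ge0$ with $\mathbb EW\le(1+\gamma)R_n(\pi)$ such that, for all $Q$ simultaneously,*
$$(1-\gamma)\,b(Q)+\frac\gamma2\,s(Q)\le W+\frac{J_U(Q)-J_U(Q_U)}{wm}. \tag{9}$$
*In particular, $\mathbb E\,b(Q_U)\le(1+2\gamma)R_n(\pi)$.*

*Proof.* Let $\Pi$ be the posterior given the records in $U\cap I_1$, and let $\nu=|U\cap I_2|$. Sums over $i$ in this proof run over $U\cap I_2$.

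For $f,f'\in\mathcal F$, put $u=f-f^*$ and $u'=f'-f^*$, and define
$$\psi_i(f,f')=\Big[(1-\gamma)uu'+\frac\gamma2(u^2+u'^2)\Big](x_i)-\eta_i\,(u+u')(x_i).$$
Then $\ell_i(Q)=w\,\mathbb E_{Q\otimes Q}\psi_i+w\eta_i^2$. So $J_U$ differs by a term not depending on $Q$ from
$$\tilde J(Q)=\mathrm{KL}(Q\|\Pi)+w\sum_i\mathbb E_{Q\otimes Q}\psi_i-\Lambda\operatorname{Var}Q .$$
Let $\bar\psi(f,f')$ be the mean of $\psi_i$ over record $i$, given $f^*$. It satisfies
$$\mathbb E_{Q\otimes Q}\bar\psi=(1-\gamma)b(Q)+\gamma s(Q).$$

Put $\sigma^2(f,f')=\|u\|_P^2+\|u'\|_P^2$. By (4), given $f^*$, we have $\mathbb E|\psi_i|^p\le C^pp!\,\sigma^2$ for $p\ge2$. Expanding the exponential, and taking $c_0$ small,
$$\mathbb E\,e^{-2w\psi_i}\le1-2w\bar\psi+\sigma^2\sum_{p\ge2}(2Cw)^p\le\exp\big(-2w\bar\psi+\gamma w\sigma^2/4\big).$$
Given $f^*$, the additional records are independent of $\Pi$. Therefore
$$Z=\log\mathbb E_{\Pi\otimes\Pi}\exp\Big\{-2w\sum_i(\psi_i-\bar\psi)-\gamma w\nu\sigma^2/4\Big\}$$
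satisfies $\mathbb Ee^Z\le1$, and so $\mathbb EZ\le0$.

Apply (6) to $Q\otimes Q$ and $\Pi\otimes\Pi$, and divide by two. This gives
$$\mathrm{KL}(Q\|\Pi)+w\sum_i\mathbb E_{Q\otimes Q}\psi_i\ge w\nu\Big[(1-\gamma)b(Q)+\frac{3\gamma}4s(Q)\Big]-\frac Z2 .$$
Since $\Lambda\operatorname{Var}Q\le\gamma w\nu s(Q)/4$, we obtain
$$(1-\gamma)b(Q)+\frac\gamma2s(Q)\le\frac{\tilde J(Q)+Z/2}{w\nu}.$$
Let $W$ be the right side at $Q=Q_U$. Then $W\ge0$, and (9) follows from $\nu\ge m$.

Let $R=\mathbb E\,b(\Pi)\le R_n(\pi)$. Given the training records, $f^*$ and a draw from $\Pi$ are independent with the same law, so $\mathbb E\,s(\Pi)=2R$. As $\tilde J(Q_U)\le\tilde J(\Pi)$,
$$\mathbb EW\le(1-\gamma)R+2\gamma R=(1+\gamma)R .$$
Finally, (9) gives $(1-\gamma/2)\,b(Q_U)\le W$, and $(1+\gamma)/(1-\gamma/2)\le1+2\gamma$. ∎

### A.3 Privacy and accuracy of the release

**Lemma 3.** *The mechanism of Section 4.3 is $\epsilon$-differentially private. Let $\omega\in(0,1)$ and $\Delta=\max_{|S|\le M}|T_S-T_\emptyset|_k$. If $M\ge C\epsilon^{-1}\big(k\log(3Y/\rho)+\log(1/\omega)\big)$, then for every data set,*
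$$\mathbb E\,|\hat y-T_\emptyset|_k^2\le C(\Delta^2+\rho^2+\omega Y^2),$$
*where the expectation is over the mechanism alone.*

*Proof.* Suppose two data sets differ in record $i$. If $S$ satisfies the condition defining $a(z,j)$ for one of them, then $S\cup\{i\}$ satisfies it for the other. Hence $a(z,j)$, $a_j$ and $q(z,j)$ change by at most one. The mechanism is thus an exponential mechanism with sensitivity one, which is $\epsilon$-differentially private [9, 14].

We have $a_{j^*}=0$. At the first $j$ with $a_j\le M/2$ we have $a_{j-1}>M/2$, so $\min q\le M/2$. The probability of drawing a pair with $q\ge M$ is therefore at most
$$(3Y/\rho)^k(j^*+1)\,e^{-\epsilon M/4}\le\omega .$$

Suppose $q(z,j)<M$. Then $a(z,j)<M$, so $|T_S-z|_k\le\rho_j$ for some $S$. Also $a_{j-1}>0$. This forces $j=0$ or $\rho_{j-1}<\Delta+\rho$, since otherwise the grid point nearest to $T_\emptyset$ would give $a_{j-1}=0$. Thus $|z-T_\emptyset|_k\le3\Delta+2\rho$. In the remaining case the error is at most $2Y$. ∎

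### A.4 From priors to learners

**Lemma 4.** *Fix $P$, and let $\mathcal F$ be totally bounded in $L^2(P)$. Let $A\ge1$ and $\delta_0\ge0$. Suppose that for every finitely supported prior there is an $\epsilon$-differentially private mechanism with outputs in $[-Y,Y]^k$ and average risk at most $AR_n(\pi)+\delta_0$. Then for every learner $\mathcal A$ and every $\delta>0$, some $\epsilon$-differentially private mechanism satisfies*
$$r(\mathcal M,f)\le A\,r(\mathcal A,f)+\delta_0+\delta\qquad\text{for all }f\in\mathcal F.$$

*Proof.* The Kullback–Leibler divergence between the laws of $\mathcal D$ under $f$ and $g$ is at most $CN\|f-g\|_P^2$. Given $\tilde X$, the loss is at most $(Y+|f(\tilde X)|_k)^2$. Changing the target from $f$ to $g$ changes the root mean squared error by at most $\|f-g\|_P$. With Pinsker's inequality, these facts show that the functions $r(\mathcal M,\cdot)$ are uniformly equicontinuous over all mechanisms with outputs in the cube.

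Partition $\mathcal F$ into finitely many cells on which each of these functions varies by at most $\delta/3$. Ignore cells on which $r(\mathcal A,\cdot)$ is always infinite. In every other cell choose $f_l$ at which $A\,r(\mathcal A,\cdot)$ is within $\delta/3$ of its infimum over the cell.

Mixtures of private mechanisms are private, so the vectors
$$\big(r(\mathcal M,f_l)-A\,r(\mathcal A,f_l)-\delta_0\big)_l$$
form a convex set. Suppose none has all its coordinates below $\delta/3$. A separating hyperplane then gives a prior $\pi$ on the $f_l$ under which every such vector has average at least $\delta/3$. This contradicts the hypothesis, because $R_n(\pi)\le\sum_l\pi_l\,r(\mathcal A,f_l)$. So some mechanism has all coordinates below $\delta/3$, and the choice of cells completes the proof. ∎

## B Differentially private linear regression

Let $|I_1|=n$ and $|I_2|=m$. We identify linear functions with their coefficient vectors. Write $\hat Q=Q_{[N]}$ and $h_S=f_{[N]}-f_{[N]\setminus S}$, and let $W$ be given by Lemma 2 for $U=[N]$.

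### B.1 Stability under deletions

**Lemma 5.** *There is a constant $C_1$ with the following property. If $t\ge\max\{|S|,1\}$ and $v:=C_1t\le\Lambda$, then with probability at least $1-3e^{-t}$,*
$$|h_S|^2\le\frac{6vW}{\gamma\Lambda}+\frac{2vt}{\Lambda^2}.$$

*Proof.* Condition on $\beta$ and on the records outside $S$. This fixes $Q'=Q_{[N]\setminus S}$ and its mean $\theta'$. We bound the two sums in (8).

For the first sum, put $s'=\mathbb E_{Q'}|\theta-\beta|^2\le s(Q')$. The ratio $\mathbb E_{Q'}\langle x_i,\theta-\beta\rangle^2/s'$ is an average of squared projections of $x_i$ onto fixed unit vectors. (If $s'=0$, the sum vanishes.) By Jensen's inequality and (7), the exponential of this ratio divided by $4\kappa^2$ has mean at most $\sqrt2$. Chernoff's bound now shows that, for $C_1$ large, each of
$$\sum_{i\in S}q_i(Q')\le v\,s(Q'),\qquad \kappa^2\sum_{i\in S}\xi_i^2\le v \tag{10}$$
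fails with probability at most $e^{-t}$.

The second sum is $\langle h_S,g\rangle$, where $g=\sum_{i\in S}\xi_ix_i$. The $\xi_i$ depend only on the noise. Condition also on them, and assume the second inequality in (10). Then $\mathbb Ee^{\langle g,a\rangle}\le e^{v|a|^2/2}$ for all $a$.

The vector $h_S$ depends on $g$, so we need a bound that holds for all $Q$ at once. Let $p=\lfloor2\Lambda/v\rfloor$, so that $\Lambda/v\le p\le2\Lambda/v$. Let $\bar\theta$ be the average of $p$ parameter vectors, and put
$$\zeta=\log\mathbb E_{Q'^{\otimes p}}\exp\Big\{p\langle\bar\theta-\theta',g\rangle-\frac{p^2v}2|\bar\theta-\theta'|^2\Big\}.$$
Since $\mathbb Ee^\zeta\le1$, we have $\zeta\le t$ except with probability $e^{-t}$.

Under $\hat Q^{\otimes p}$, the vector $\bar\theta-\theta'$ has mean $h_S$ and second moment $|h_S|^2+\operatorname{Var}(\hat Q)/p$. Applying (6) and dividing by $p$,
$$\begin{aligned}\langle h_S,g\rangle&\le\mathrm{KL}(\hat Q\|Q')+\frac{pv}2|h_S|^2+\frac v2\operatorname{Var}\hat Q+\frac tp\\&\le\mathrm{KL}(\hat Q\|Q')+\Lambda|h_S|^2+\frac v2s(\hat Q)+\frac{vt}\Lambda .\end{aligned}$$
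The first two terms cancel the negative terms in (8), leaving
$$G\le v\,s(Q')+\frac v2s(\hat Q)+\frac{vt}\Lambda .$$

By (9) and $\gamma wm=4\Lambda$,
$$s(\hat Q)\le\frac{2W}\gamma,\qquad s(Q')\le\frac{2W}\gamma+\frac G{2\Lambda}.$$
As $G$ is finite and $v\le\Lambda$, we conclude that $G\le6vW/\gamma+2vt/\Lambda$. The claim follows from $\Lambda|h_S|^2\le G$. ∎

### B.2 Proof of Theorem 1

We prove the result with $1+C\gamma$ in place of $1+\gamma$, for $\gamma\le1/4$. Dividing $\gamma$ by a constant then gives the statement. Write $R=R_n(\pi)$.

Use the mechanism of Section 4.3 with
$$Y=N/k,\qquad\rho=k/N,\qquad\omega=(k/N)^4,\qquad M=\lceil C_2kL/\epsilon\rceil,$$
where $C_2\ge1$ is large enough for Lemma 3. Let $T_S$ be $f_{[N]\setminus S}(\tilde X)$ with each coordinate projected onto $[-Y,Y]$. This mechanism is private and does not depend on $P$.

Put $t=4ML\le CkL^2/\epsilon$. Since $\Lambda=c_0\gamma^2m/4$, condition (2) ensures that $M<N$ and $C_1t\le\Lambda$. The number of sets $S$ with $|S|\le M$ is at most $(eN/M)^M\le e^{t/2}$.

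Let $\alpha=\max_{|S|\le M}|h_S|\le2B$. The bound of Lemma 5 holds for all these sets except with probability $3e^{-t/2}\le3(k/N)^2$. Therefore
$$\mathbb E\alpha^2\le C\Big(\frac{tR}{\gamma^3m}+\frac{t^2}{\gamma^4m^2}\Big). \tag{11}$$

The test points are independent of $\mathcal D$. By (7), for each $S$,
$$\mathbb E\Big[\exp\Big(\sum_j\frac{\langle\tilde x_j,h_S\rangle^2}{4\kappa^2\alpha^2}\Big)\,\Big|\,\mathcal D\Big]\le2^{k/2}.$$
Bound the maximum of these exponentials over $S$ by their sum, and use Jensen's inequality. Since projection is a contraction,
$$\mathbb E[\Delta^2\mid\mathcal D]\le\frac{4\kappa^2\alpha^2}k\Big(\frac t2+\frac k2\log2\Big)\le\frac{Ct}k\,\alpha^2 .$$
Combining this with (11) and (2),
$$\mathbb E\Delta^2\le C\Big(\frac{kL^4}{\gamma^3\epsilon^2m}R+\frac{k^2L^6}{\gamma^4\epsilon^3m^2}\Big)\le\gamma^2R+\frac{Ck^2L^6}{\gamma^4\epsilon^3m^2}.$$

Projecting $f^*(x)$ onto $[-Y,Y]$ has mean squared error at most $\mathbb Ef^*(x)^4/Y^2\le C(k/N)^2$. Lemmas 2 and 3 and the triangle inequality now give
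$$\Big(\int r(\mathcal M,\beta)\,d\pi\Big)^{1/2}\le\sqrt{(1+2\gamma)R}+C\sqrt{\mathbb E\Delta^2}+\frac{Ck}N\le(1+C\gamma)\sqrt R+\frac{CkL^3}{\gamma^2\epsilon^{3/2}m}.$$
Squaring with $(a+b)^2\le(1+\gamma)a^2+(1+1/\gamma)b^2$ proves (a). Part (b) follows from Lemma 4 after enlarging $C$. Substituting the lower bound on $m$ into $\tau$ gives $\tau\le\gamma$. ∎

### B.3 Proof of Corollary 1

Put $u=k/n\to0$, $\gamma=u^{1/20}$ and $m=\lceil nu^{1/4}\rceil$. Then $L=O(\log(1/u))$, and (2) eventually holds. The remainder is $\tau=O(u^{5/4}L^6)=o(u)$. ∎

## C The lower bound

*Proof of Theorem 2.* Let the coordinates of $\beta$ be independent, each with the squared-cosine density on $[-d^{-1/2},d^{-1/2}]$ that vanishes at the endpoints. Then $|\beta|\le1$, and each coordinate has Fisher information less than $10d$.

Write $R_N=R_N(\pi)$. For $N\ge102d$, comparison with least squares gives $R_N\le d/(N-d-1)\le1/100$. Consider a private mechanism on $N\ge102d$ records with finite average risk $r$. Regard $\tilde X$ as a $k\times d$ matrix, and let $\mu(\mathcal D)$ be the posterior mean. By orthogonality,
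$$\mathbb E|\hat y-\tilde X\mu(\mathcal D)|^2=k(r-R_N).$$

Integration by parts in $\beta$, as in the van Trees inequality, gives
$$kd=\mathbb E\operatorname{tr}\tilde X\tilde X^T=\mathbb E\Big\langle\hat y-\tilde X\beta,\ \tilde X\Big(\nabla\log\pi(\beta)+\sum_i\eta_ix_i\Big)\Big\rangle. \tag{12}$$
By Cauchy–Schwarz, the term involving the prior is at most $kd\sqrt{10r}$.

For the $i$th term, let $\mathcal D'$ be $\mathcal D$ with record $i$ resampled given $\beta$, and let $\hat y'$ be the output on $\mathcal D'$. Define
$$g(z)=\eta_i\big\langle z-\tilde X\mu(\mathcal D'),\ \tilde Xx_i\big\rangle .$$
The vector $\eta_ix_i$ is centred and independent of $(\beta,\tilde X,\mathcal D',\hat y')$. So the $i$th term equals $\mathbb Eg(\hat y)$, while $\mathbb Eg(\hat y')=0$. Applying privacy conditionally on $(\beta,\tilde X,\mathcal D,\mathcal D')$,
$$\mathbb Eg(\hat y)\le(e^\epsilon-1)\,\mathbb E|g(\hat y')|\le2\epsilon\,\mathbb E\big|\tilde X^T(\hat y'-\tilde X\mu(\mathcal D'))\big|\le5\epsilon\sqrt{kd\,(r-R_N)} .$$
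The last step uses the standard bound $\mathbb E\|\tilde X\|_{\rm op}^2\le(\sqrt k+\sqrt d)^2+1\le5d$.

If $r-R_N\le1/100$, then $\sqrt{10r}<1/2$, and (12) gives $kd/2\le5N\epsilon\sqrt{kd(r-R_N)}$. In either case,
$$r\ge R_N+\frac1{100}\min\Big\{1,\frac{kd}{N^2\epsilon^2}\Big\}. \tag{13}$$

If $m=0$, take $n=102d$. Otherwise consider $n=102d+jm$ for $0\le j<\lceil d/m\rceil$. The differences $R_n-R_{n+m}$ sum to at most $1/100$, so one of them is at most $m/d$. Apply (13) with $N=n+m\le104d$. ∎

## D Nonlinear regression

### D.1 Proof of Theorem 3

Assume $B\ge1$ and fix $\gamma\in(0,1/4]$. Take $m=\lceil\gamma n\rceil$, $|I_1|=\lceil(1+2\gamma)n\rceil$ and $|I_2|=2m$. Let $\pi$ be finitely supported. All limits below are uniform in $\pi$.

Let $U$ contain each index independently with probability $1-\gamma$, and set
$$T_S=\mathbb E_U\,f_{U\setminus S}(\tilde X).$$
With probability tending to one, $U$ contains at least $n$ training and $m$ additional records. Lemma 2 and Jensen's inequality give
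$$\mathbb E|T_\emptyset-f^*(\tilde X)|_k^2\le(1+2\gamma)R_n(\pi)+o(1).$$
Apply Lemma 3 with $Y=B$, $\rho=\gamma$ and $\omega=\gamma^2$. We can take $M$ independent of $n$. We show that $\mathbb E\Delta^2\to0$.

Put $h_i=f_U-f_{U\setminus\{i\}}$. Since the functions are bounded, (8) gives
$$\|h_i\|_{P_n}^2\le C_\gamma(1+|\xi_i|)/n,$$
where $C_\gamma$ may depend on $\gamma$. Fix $a,K>0$. Use (3) on the event $|\xi_i|\le K$, and Markov's inequality on its complement. As $N=O(n)$,
$$\sum_i\Pr\big(|h_i(\tilde x_1)|>a\big)\le o(1)+\frac{C_\gamma}{a^2}\max_i\mathbb E\big[(1+|\xi_i|)\mathbf 1\{|\xi_i|>K\}\big].$$
The last term tends to zero as $K\to\infty$. Hence $H(U)=\max_{i,j}|h_i(\tilde x_j)|$ tends to zero in probability. It is bounded, so it also tends to zero in mean square.

For any $S'$, the set $U\setminus S'$ has the law of $U$ conditioned on $U\cap S'=\emptyset$, an event of probability $\gamma^{|S'|}$. Deleting the elements of $S$ one at a time therefore gives
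$$\Delta\le M\gamma^{-M}\,\mathbb E_UH(U),$$
and so $\mathbb E\Delta^2\to0$.

The average risk of the mechanism is thus at most $R_n(\pi)+C\gamma+o(1)$, from at most $(1+4\gamma)n+3$ records. Apply Lemma 4, and let $\gamma\to0$ sufficiently slowly. ∎

### D.2 Examples

Let $h=f-g$ with $\|h\|_{P_n}^2\le K/n$, and put $p=P_n(|h|>a)$.

*Higher moments.* If $\|h\|_{L^q}\le\kappa\|h\|_{L^2}$ for some $q>2$, then $p\le(\kappa^2K/(na^2))^{q/2}=o(1/n)$. So (3) holds.

*Lipschitz functions.* Let $P_n$ be standard Gaussian and let $f,g$ be 1-Lipschitz. Then $|h|>a/2$ within distance $a/4$ of the set $\{|h|>a\}$. The Gaussian isoperimetric inequality and Markov's inequality give
$$\Phi\big(\Phi^{-1}(p)+a/4\big)\le\frac{4K}{na^2},$$
where $\Phi$ is the standard normal distribution function. Since $\Phi(z-a/4)/\Phi(z)\to0$ as $z\to-\infty$, we get $p=o(1/n)$, uniformly in the dimension. The class of 1-Lipschitz functions bounded by $B$ is convex, and it is totally bounded by the Arzelà–Ascoli theorem.

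*Failure without (3).* This example follows the idea of the lower bound in [10]. Let $P$ be uniform on $\{1,\dots,d\}$, let $\mathcal F=[-1,1]^d$, and let the noise be standard Gaussian. Give the values $f^*(j)$ independent uniform signs. Predicting the sign of the mean response at $j$ shows that $R_n(\pi)\le4e^{-n/(3d)}$.

Reversing the sign at the test point changes $N/d$ records in expectation. Each changed record moves the output of a private mechanism by at most $\epsilon/2$ in total variation. So for $N\le d/\epsilon$, the two output distributions are within total variation distance $1/2$, and the average risk is at least $1/2$. With $n=10d$ and $\epsilon\le1/20$, the non-private risk is below $0.15$, while a single private prediction has risk at least $1/2$ even from $2n$ records.
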